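\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Tight Scale-Locality Bounds for Finding and Sampling Edges with Non-Adaptive Independence Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the number of randomized non-adaptive bipartite independent set queries needed to find an edge of a hidden graph, and the number needed to sample one. We do the same for $k$-uniform hypergraphs and colourful independence queries, for every fixed $k$. Finding an arbitrary edge and sampling a nearly uniform edge take, respectively,
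\[
  \Theta\!\left(\frac{\log^{k+1}n}{(\log\log n)^{k-1}}\right)
  \qquad\text{and}\qquad
  \Theta\!\left(\log^{k+1}n\right)
\]
queries. Estimating the number of edges to any fixed accuracy takes $\log^k n$ queries, up to a factor $O((\log\log n)^{k-1})$. For graphs, Addanki, McGregor, and Musco gave upper bounds of $\widetilde O(\log^6 n)$ for sampling and $\widetilde O(\log^5 n)$ for estimation. The correct exponents are $3$ and $2$.

The case $k=1$ is group testing, where Bshouty proved a tight bound by summing the entropy of a test over all scales of the hidden set. In dimension $k$ the scales form a grid, and one query can be informative along an entire hyperplane of it. We construct hypergraphs in which some edges conceal others, so that a query is informative only in a small region of the grid.

The matching algorithms treat one coordinate at a time. Finding can skip most scales in all but one coordinate, while sampling cannot. Thus the two problems have the same complexity for $k=1$ and different complexities for every $k\ge2$.
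\end{abstract}

\section{Introduction}

In group testing, introduced by Dorfman~\cite{Dorfman}, an algorithm learns about a hidden set by asking whether chosen pools intersect it. In many applications the pools cannot be chosen freely. Suppose that the hidden objects are $k$-tuples, such as the solutions of a $k$-SUM instance or the $k$-cliques of a $k$-partite graph. A decision procedure can be run after deleting elements from each of the $k$ parts. It then tests a pool of the form $Q_1\times\cdots\times Q_k$. We call this a \emph{product test}.

For $k=2$, product tests are essentially the bipartite independent set (BIS) queries of Beame, Har-Peled, Natarajan Ramamoorthy, Rashtchian, and Sinha~\cite{Beame}. For general $k$ they are essentially the colourful independence queries with which Dell, Lapinskas, and Meeks~\cite{DLM1} reduced approximate counting and sampling to decision in fine-grained and parameterized complexity; see also~\cite{BBGM}. The same authors showed that adaptive estimation of the number of edges has complexity $\log^{\Theta(k)}n$~\cite{DLM2}. Assadi, Chakrabarty, and Khanna~\cite{ACK} studied connectivity with few rounds of BIS queries. Kupfer and Nisan~\cite{KN} studied edge finding with the weaker independent set queries.

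In this paper all tests must be chosen before any answer is seen. Such algorithms are parallel black-box reductions to decision, in the spirit of Valiant and Vazirani~\cite{VV} and of Ben-David, Chor, Goldreich, and Luby~\cite{BCGL}.

The case $k=1$ is well understood. Kawachi, Rossman, and Watanabe~\cite{KRW} proved that finding one element takes $\Omega(\log^2 n)$ non-adaptive queries, even if arbitrary monotone queries are allowed. Bshouty and Haddad-Zaknoon~\cite{BH} studied the detection of $\ell$ elements, and Bshouty~\cite{Bshouty} obtained the tight bound $\Theta(\ell\log^2(n/\ell))$ by a scale-locality argument. Estimating the size of the set within a factor $\alpha$ requires $\Omega(\log n/\log\alpha)$ tests~\cite{BCHHO}.

Much less was known for $k\ge2$. Addanki, McGregor, and Musco~\cite{AMM} gave non-adaptive BIS algorithms that estimate the number of edges with $\widetilde O(\eps^{-5}\log^5n)$ queries and sample a nearly uniform edge with $\widetilde O(\eps^{-6}\log^6n)$ queries. Here $\widetilde O$ hides powers of $\log\log n$. We know of no earlier lower bound for finding or sampling with BIS queries beyond the one inherited from $k=1$, and of no earlier non-adaptive polylogarithmic sampler for $k\ge3$.

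Our contribution is summarized below, for fixed $k$ and fixed accuracy.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 & graphs & $k$-uniform hypergraphs\\ \hline
finding an edge & $\Theta(\log^3n/\log\log n)$ & $\Theta(\log^{k+1}n/(\log\log n)^{k-1})$\\
sampling an edge & $\Theta(\log^3 n)$ & $\Theta(\log^{k+1}n)$\\
estimation, lower bound & $\Omega(\log^2n)$ & $\Omega(\log^kn)$\\
estimation, upper bound & $O(\log^2n\,\log\log n)$ & $O(\log^kn\,(\log\log n)^{k-1})$
\end{tabular}
\end{center}
Adaptive binary search finds an edge with $O(\log n)$ product tests for every fixed $k$. So the price of non-adaptivity grows by almost a factor of $\log n$ with each dimension.

\subsection{Our Technique}

The lower bounds start from the accounting in~\cite{Bshouty}. One chooses a random instance at each scale, shows that each instance forces the answers to carry $\Omega(\log n)$ bits, and bounds the entropy of a single test summed over all scales.

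In dimension $k$ the natural instance is a product $B_1\times\cdots\times B_k$ of random sets, which has $\Theta(\log^kn)$ possible scale vectors. But this instance is easy. A test that is unrestricted in all coordinates but one is an ordinary group test for one factor, so $O(\log^2 n)$ tests find an edge. We must therefore add edges that make such unbalanced tests positive. The difficulty is that an algorithm may then output one of the added edges.

Our solution is the union of $k$ products
\[
  \bigcup_{i=1}^k A_1\times\cdots\times A_{i-1}\times B_i\times A_{i+1}\times\cdots\times A_k,
\]
where $A_i$ is larger than $B_i$ by a polylogarithmic factor $K$. Every edge has a vertex in some $B_i$, and the $k$ products conceal one another. Once the sets $A_i$ are given, a test is informative essentially only when all its sides are large enough to meet the $A_i$ and its largest side, relative to the scale, has a moderate chance of meeting $B_i$. This leaves $O(\log^{k-1}K)$ scale vectors.

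For sampling, the added edges need not be hard to find. It is enough that they are few. We surround one product by a sequence of thinner and thinner products of small total size, and this leaves only $O(1)$ informative scale vectors. Hiding a product of random shape is also the starting point of the adaptive estimation lower bound in~\cite{DLM2}.

The algorithm for finding uses scales in ratio $K=(\log n)^{\Theta(1)}$ in the first $k-1$ coordinates. This narrows each coordinate to a short list of candidates, and hashing then selects an edge among them.

The algorithm for sampling chooses one vertex at a time, with probability proportional to its degree. As in~\cite{AMM}, the neighbourhood size of a random vertex set stands in for the degree of its heaviest member. The choice uses exponential random variables, a device familiar from size estimation and precision sampling~\cite{Cohen,AKO,JW}. A maximal inequality controls the light vertices at all scales simultaneously, so each coordinate costs only a factor $O(\log n)$.

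\section{Model and Main Results}

Throughout, $k\ge1$ and $0<\eps<1$ are fixed, $n$ is sufficiently large, and $\log$ has base $2$. Implied constants may depend on $k$ and $\eps$.

The hidden set is $G\subseteq[n]^k$. Its elements are called \emph{edges}, and $m=|G|$. A \emph{test} is a set $Q=Q_1\times\cdots\times Q_k$ with $Q_i\subseteq[n]$, and its answer is
\[
  T_G(Q)=\1[Q\cap G\ne\varnothing].
\]
A randomized non-adaptive algorithm draws a seed $S$, which determines tests $Q^1,\dots,Q^q$. Its output is a function of $S$ and the answer vector $Y\in\{0,1\}^q$. We say that the algorithm
\begin{itemize}
\item \emph{finds an edge} if, for every nonempty $G$, its output lies in $G$ with probability at least $2/3$;
\item \emph{$\eps$-samples $\ell$ edges} if, for every nonempty $G$, it outputs $\ell$ independent tuples, each within total variation distance $\eps$ of the uniform distribution on $G$;
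\item \emph{$\alpha$-estimates $m$} if, for every $G$, its output lies in $[m/\alpha,\alpha m]$ with probability at least $2/3$.
\end{itemize}

\begin{theorem}[Main theorem]\label{thm:main}
Consider a randomized non-adaptive algorithm with $q$ tests.
\begin{enumerate}[label=(\alph*)]
\item If it finds an edge, then $q=\Omega\big(\log^{k+1}n/(\log\log n)^{k-1}\big)$.
\item If it $\eps$-samples $\ell$ edges, where $1\le\ell\le n^{1/4}$, then $q=\Omega(\ell\log^{k+1}n)$.
\item If it $\alpha$-estimates $m$, where $2\le\alpha\le n$, then $q=\Omega\big((\log n/\log\alpha)^k\big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Matching upper bounds]\label{thm:upper}
There are randomized non-adaptive algorithms that
\begin{enumerate}[label=(\alph*)]
\item find an edge with $O\big(\log^{k+1}n/(\log\log n)^{k-1}\big)$ tests;
\item $\eps$-sample $\ell$ edges with $O(\ell\log^{k+1}n)$ tests;
\item $\alpha$-estimate $m$ with $O\big((\log n/\log\alpha)^k\big)$ tests, for $\log^{k+1}n\le\alpha\le n$;
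\item $(1+\eps)$-estimate $m$ with $O\big(\log^kn\,(\log\log n)^{k-1}\big)$ tests.
\end{enumerate}
\end{theorem}

A \emph{colourful independence query} to a $k$-uniform hypergraph consists of $k$ disjoint vertex sets. It asks whether some edge has one vertex in each of them. For $k=2$ this is a BIS query.

\begin{corollary}\label{cor:main}
For $k$-uniform hypergraphs on $n$ vertices, the randomized non-adaptive colourful independence query complexity is
\[
  \Theta\!\left(\frac{\log^{k+1}n}{(\log\log n)^{k-1}}\right)\ \text{for finding an edge},
  \qquad
  \Theta(\log^{k+1}n)\ \text{for $\eps$-sampling an edge}.
\]
For $(1+\eps)$-estimation it is $\Omega(\log^kn)$ and $O(\log^kn\,(\log\log n)^{k-1})$.
\end{corollary}

\section{Lower Bounds}

\subsection{Entropy and Random Sets}

We write $H$ for entropy, $I$ for mutual information, and $h$ for the binary entropy function. Besides the chain rule and subadditivity~\cite{CT}, we use two standard facts.
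\begin{enumerate}[label=(\roman*)]
\item\label{DV} {\bf Variational bound}: if $X'$ has the law of $X$ and is independent of $X''$, then for every bounded function $f$,
\[
  I(X;X'')\ge \E f(X,X'')-\log\E\,2^{f(X',X'')}.
\]
\item\label{BE} {\bf Binary entropy bound}: $h(p)\le2\sqrt{p(1-p)}$. In particular,
\begin{equation}\label{eq:phi}
  \phi(x):=h(e^{-x})\le2\sqrt x\,e^{-x/2}\qquad(x\ge0).
\end{equation}
\end{enumerate}

For $\lambda>0$, a \emph{$\lambda$-random set} contains each element of $[n]$ independently with probability $1-e^{-\lambda}$. It misses a fixed set $U$ with probability exactly $e^{-\lambda|U|}$, and its expected size is at most $\lambda n$.

Let $\Lambda$ be the set of integer powers of $2$ in $[n^{-2/3},n^{-1/3}]$, and let $L=|\Lambda|=\Theta(\log n)$. A \emph{scale vector} is an element $\lambda\in\Lambda^k$. At the scale vector $\lambda$, we let $B_1,\dots,B_k$ be independent, with $B_i$ a $\lambda_i$-random set.

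\subsection{One Scale Vector Requires Many Bits}

The first lemma says that each element of the sets $B_i$ costs $\Omega(\log n)$ bits to name, whatever independent side information is available.

\begin{lemma}[Information needed at one scale vector]\label{lem:one}
Fix $\lambda\in\Lambda^k$. Let $Z$ be independent of $(B_1,\dots,B_k)$, and let $Y$ take finitely many values. Let $V\subseteq[k]\times[n]$ be a function of $(Z,Y)$ with $|V|\le r$, and let $N$ be the number of pairs $(i,u)\in V$ with $u\in B_i$. Then
\[
  H(Y\mid Z)\ge\tfrac13\,\E[N]\log n-r.
\]
\end{lemma}

\begin{proof}
Apply~\ref{DV} with $X=(B_1,\dots,B_k)$, $X''=(Z,Y)$, and $f=\frac13N\log n$. If $X$ is replaced by an independent copy, then, given $V$, the variable $N$ is a sum of at most $r$ independent indicators of mean at most $n^{-1/3}$. The expectation of $2^f$ is then at most $(1+n^{-1/3}n^{1/3})^r=2^r$. Hence
\[
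  \tfrac13\,\E[N]\log n-r\le I(X;Z,Y)=I(X;Y\mid Z)\le H(Y\mid Z).\qedhere
\]
\end{proof}

\subsection{Hiding a Vertex of Every Edge}

Let $K=L^{2k}$. At the scale vector $\lambda$, let $A_i$ be a $K\lambda_i$-random set, with all $2k$ sets $A_i,B_i$ independent. Write $A=(A_1,\dots,A_k)$, and define
\[
  G_\lambda=\bigcup_{i=1}^k A_1\times\cdots\times A_{i-1}\times B_i\times A_{i+1}\times\cdots\times A_k.
\]

\begin{lemma}[Scale locality for finding]\label{lem:loc1}
For every fixed test $Q$,
\[
  \sum_{\lambda\in\Lambda^k}H\big(T_{G_\lambda}(Q)\mid A\big)=O\big((\log\log n)^{k-1}\big).
\]
\end{lemma}

\begin{proof}
We may assume $Q\ne\varnothing$. Put $x_i=\lambda_i|Q_i|$. As $\lambda_i$ varies, $x_i$ runs through $L$ terms of a geometric progression of ratio $2$. We distinguish cases by the indices $i$ for which $Q_i$ misses $A_i$.

\medskip
\noindent\textbf{At least two indices are missed.}
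The test meets none of the $k$ products, so its answer has entropy $0$.

\medskip
\noindent\textbf{Only the index $i$ is missed.}
This has probability at most $e^{-Kx_i}$. The answer is $\1[Q_i\cap B_i\ne\varnothing]$, which has entropy $\phi(x_i)$. By~\eqref{eq:phi},
\[
  e^{-Kx_i}\phi(x_i)\le2K^{-1/2}\sqrt{Kx_i}\,e^{-Kx_i}.
\]
The sum of the right side over any progression of ratio $2$ is $O(K^{-1/2})$. Summing also over $i$ and the other coordinates of $\lambda$ gives $O(L^{k-1}K^{-1/2})=O(1)$.

\medskip
\noindent\textbf{No index is missed.}
This has probability at most $\prod_j\min\{1,Kx_j\}$. The answer is $1$ exactly when some $Q_j$ meets $B_j$, so its entropy is $\phi(x_1+\dots+x_k)$.

Group the scale vectors by an index $i$ at which $x_i$ is largest and by the value $x=x_i$. The entropy is at most $2\sqrt{kx}\,e^{-x/2}$. Writing $\log^+=\max\{0,\log\}$, we have for each $j\ne i$
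\[
  \sum_{x_j\le x}\min\{1,Kx_j\}\le3+\log^+(Kx).
\]
Indeed, the terms with $Kx_j\le1$ sum to at most $2$, and there are at most $1+\log^+(Kx)$ other terms. So the total for the index $i$ is at most
\[
  \sum_x2\sqrt{kx}\,e^{-x/2}\,(3+\log K+\log^+x)^{k-1}=O(\log^{k-1}K),
\]
where $x$ runs through a progression of ratio $2$.

Since $\log K=O(\log\log n)$, the lemma follows.
\end{proof}

\subsection{Hiding Most of the Edges}

Fix an integer $s\ge1$ and a scale vector $\lambda$, and let $B=B_1\times\cdots\times B_k$. For $i\in[k]$ and each integer $t\ge s$, let $M^{i,t}$ be a product of $k$ random sets. Its $i$th factor is $2^{-kt}\lambda_i$-random, and its $j$th factor is $2^t\lambda_j$-random for $j\ne i$. All factors are independent of each other and of the sets $B_j$. The \emph{mask} is
\[
  M=\bigcup_{i\in[k]}\ \bigcup_{t\ge s}M^{i,t}.
\]

The mask is small. With $\nu=n^k\prod_i\lambda_i$, we have $\E|M^{i,t}|\le2^{-t}\nu$, and so $\E|M|\le2k2^{-s}\nu$. By Chebyshev's inequality, $|B_i|=(1+o(1))n\lambda_i$ for all $i$ with probability $1-o(1)$, uniformly in $\lambda$. Markov's inequality now shows that, for every $\eta>0$, with probability at least $1-\eta-o(1)$,
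\begin{equation}\label{eq:small}
  B\ne\varnothing,\qquad |B_1|\ge n^{1/3}/2,\qquad |M|\le\frac{4k2^{-s}}{\eta}\,|B|.
\end{equation}
Nevertheless, the mask conceals $B$ from any fixed test at almost every scale vector.

\begin{lemma}[Scale locality behind a mask]\label{lem:loc2}
For a fixed test $Q$, let $a_\lambda=\Pr[Q\cap M=\varnothing]$ and $b_\lambda=\Pr[Q\cap B\ne\varnothing]$. Then
\[
  \sum_{\lambda\in\Lambda^k}a_\lambda\sqrt{b_\lambda}=O(s^k).
\]
\end{lemma}

\begin{proof}
Assume $Q\ne\varnothing$, and put $y_i=\log(\lambda_i|Q_i|)$. Distinct scale vectors give distinct points $y$ of a translate of $\mathbb Z^k$. Let
\[
  r=\max_i|y_i|,\qquad t=\lfloor r/(k+1)\rfloor.
\]
There are $O(s^k)$ points with $t<s$, and each contributes at most $1$. Now let $t\ge s$.

\medskip
\noindent\textbf{Some side is small: $y_j\le-t/2$ for some $j$.}
Then $b_\lambda\le\Pr[Q_j\cap B_j\ne\varnothing]\le2^{y_j}\le2^{-t/2}$.

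\medskip
\noindent\textbf{No side is small.}
Since $t/2<r$, there is an index $i$ with $y_i=r\ge(k+1)t$. If $Q$ misses $M$, then some side of $Q$ misses the corresponding factor of $M^{i,t}$. Hence
\[
  a_\lambda\le\exp(-2^{y_i-kt})+\sum_{j\ne i}\exp(-2^{y_j+t})\le k\exp(-2^{t/2}).
\]

In both cases $a_\lambda\sqrt{b_\lambda}\le k2^{-t/4}$. Each value of $t\ge1$ occurs at $O(t^k)$ points, so the points with $t\ge s$ contribute $O(1)$ in total.
\end{proof}

\subsection{Proof of the Main Theorem}

In each part, the instance is drawn independently of the seed $S$.

\medskip
\noindent\textbf{Part (a).}
Let $Y_\lambda$ be the answer vector on $G_\lambda$. This instance is nonempty with probability $1-o(1)$, so the output $v$ is an edge with probability at least $1/2$. In that case $v_i\in B_i$ for some $i$. Lemma~\ref{lem:one}, with $Z=(S,A)$ and $V=\{(i,v_i):i\in[k]\}$, gives
\[
  H(Y_\lambda\mid S,A)\ge\tfrac16\log n-k.
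\]
For each fixed seed, subadditivity bounds the entropy of $Y_\lambda$ given $A$ by the sum of the entropies of its $q$ coordinates given $A$. Sum over $\lambda$, apply Lemma~\ref{lem:loc1} to each test, and average over the seed. We obtain
\[
  L^k\left(\tfrac16\log n-k\right)\le\sum_{\lambda}H(Y_\lambda\mid S,A)=O\big(q(\log\log n)^{k-1}\big).
\]
This proves (a).

\medskip
\noindent\textbf{Part (b).}
Let $\eta=(1-\eps)/4$, and choose a constant $s$ with $4k2^{-s}\le\eta^2$. Let $Y_\lambda$ be the answer vector on $G=B\cup M$.

Condition on an instance that satisfies~\eqref{eq:small}. Couple the outputs $e_1,\dots,e_\ell$ with independent uniform edges $e'_1,\dots,e'_\ell$ so that $\Pr[e_j\ne e_j']\le\eps$. Call $j$ \emph{good} if $e_j=e_j'\in B$ and no $e'_{j'}\in B$ with $j'\ne j$ has the same first coordinate. Each $j$ is good with probability at least
\[
  1-\eps-\eta-\ell/|B_1|=3\eta-o(1).
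\]
Good indices give distinct elements of $B_1$. After removing the conditioning, the expected number of distinct elements of $B_1$ among the first coordinates of the outputs is therefore at least $\eta\ell$. Lemma~\ref{lem:one}, with $Z=(S,M)$, gives
\[
  H(Y_\lambda\mid S,M)\ge\tfrac13\eta\ell\log n-\ell.
\]
For a fixed test, fact~\ref{BE} gives $H(T_G(Q)\mid M)=a_\lambda h(b_\lambda)\le2a_\lambda\sqrt{b_\lambda}$. By subadditivity and Lemma~\ref{lem:loc2}, the sum of $H(Y_\lambda\mid S,M)$ over $\lambda$ is $O(q)$. Thus $q=\Omega(L^k\ell\log n)$.

\medskip
\noindent\textbf{Part (c).}
Let $\eta=1/12$, and choose $s=O(\log\alpha)$ with $4k2^{-s}/\eta<\alpha^{-2}$. Run the algorithm with the same seed on $M$ and on $B\cup M$. With probability at least $1/3-\eta-o(1)\ge1/5$, both runs succeed and~\eqref{eq:small} holds. The two outputs then differ, because $\alpha|M|<|B|/\alpha$. So some test meets $B$ and misses $M$.

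A fixed test does this with probability $a_\lambda b_\lambda\le a_\lambda\sqrt{b_\lambda}$. Take a union bound over the tests, sum over $\lambda$, and apply Lemma~\ref{lem:loc2}. This gives $L^k/5\le O(qs^k)$, and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Matching Upper Bounds}

\subsection{Finding an Edge}

We prove Theorem~\ref{thm:upper}(a). We use one classical tool. For every $D$ there is a family $\mathcal F_D$ of $O(D^2\log n)$ subsets of $[n]$ such that a set of size at most $D$ is determined by which members of $\mathcal F_D$ it meets; see~\cite{PR}.

For an integer $K\ge2$, let $J=\lceil\log_Kn\rceil$. A \emph{$K$-level} is a random integer in $\{0,\dots,J\}$ that is at least $j$ with probability $K^{-j}$, for $0\le j\le J$.

\begin{lemma}[The top level is small]\label{lem:top}
Give the elements of a nonempty set $N\subseteq[n]$ independent $K$-levels. The expected number of elements of maximum level is at most $K+1$.
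\end{lemma}

\begin{proof}
The expected number of elements of level $J$ is at most $1$. For $j<J$, level $j$ is at most $K$ times as likely as level $j+1$. Hence
\[
  \Pr[u\text{ has level }j,\text{ all others}\le j]\le K\Pr[u\text{ has level }j+1,\text{ all others}\le j].
\]
The events on the right are disjoint for distinct pairs $(u,j)$.
\end{proof}

Now set $K=\lceil(\log n)^{1/(2k)}\rceil$. Let $K_i=K$ for $i<k$, and $K_k=2$. Put $D_i=10k(K_i+1)$, $D=\max_iD_i$, and $P=10kD^2$. In coordinate $i$, give all vertices independent $K_i$-levels, and let $U_{i,j}$ be the set of vertices of level at least $j$. Independently, choose a uniformly random function $\psi:[n]\to[P]$.

\medskip
\noindent\textbf{The tests.}
\begin{enumerate}
\item For all $i\in[k]$, all levels $j_1,\dots,j_i$, and all $F\in\mathcal F_{D_i}\cup\{[n]\}$, test
\[
  U_{1,j_1}\times\cdots\times U_{i-1,j_{i-1}}\times(U_{i,j_i}\cap F)\times[n]^{k-i}.
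\]
\item For all levels $j_1,\dots,j_k$ and all $c\in[P]^k$, test $\prod_i\big(U_{i,j_i}\cap\psi^{-1}(c_i)\big)$.
\end{enumerate}
Each of the first $k-1$ coordinates has $O(\log n/\log\log n)$ levels, and the last has $O(\log n)$. We have $|\mathcal F_{D_i}|=O(\log^2n)$ for $i<k$, while $|\mathcal F_{D_k}|$ and $P^k$ are $O(\log n)$. So the number of tests is $O\big((\log n/\log\log n)^{k-1}\log^2n\big)$.

\medskip
\noindent\textbf{The decoder.}
We choose sets $U_1,\dots,U_k$ in order. Given $U_1,\dots,U_{i-1}$, let $N_i$ be the set of $i$th coordinates of the edges in $U_1\times\cdots\times U_{i-1}\times[n]^{k-i+1}$. This set is nonempty by induction. The tests with $F=[n]$ reveal the largest $j$ for which $U_{i,j}$ meets $N_i$. Set $U_i=U_{i,j}$ and $C_i=U_i\cap N_i$.

The set $N_i$ is independent of the levels in coordinate $i$. By Lemma~\ref{lem:top} and Markov's inequality, with probability at least $0.9$ we have $|C_i|\le D_i$ for all $i$. The tests of the first kind then determine every $C_i$. Except with probability $k\binom D2/P\le0.05$, the function $\psi$ is injective on each $C_i$.

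The product $U_1\times\cdots\times U_k$ contains an edge, so one of its tests of the second kind, say the one indexed by $c$, is positive. An edge $e$ in that test satisfies $e_i\in C_i$ and $\psi(e_i)=c_i$ for every $i$. These conditions determine $e$. The algorithm succeeds with probability at least $0.85$.\qed

\subsection{Selecting a Vertex by Its Degree}

For $U_1,\dots,U_i\subseteq[n]$, define
\[
  G[U_1,\dots,U_i]=\{z\in[n]^{k-i}:(u,z)\in G\text{ for some }u\in U_1\times\cdots\times U_i\}.
\]
A test $Q'$ on this set is the test $U_1\times\cdots\times U_i\times Q'$ on $G$. For $i=k$ the set has size $0$ or $1$, and one test gives its size.

Suppose $m>0$. Let $d_u=|G[\{u\}]|$ and $d(U)=\sum_{u\in U}d_u$. Then $d([n])=m$ and
\begin{equation}\label{eq:sandwich}
  \max_{u\in U}d_u\le|G[U]|\le d(U).
\end{equation}

Fix $0<\eta\le1/20$ and let $g=\lceil1/\eta\rceil$. For $c\in[g]$ and $u\in[n]$, draw independent exponential variables $X_{c,u}$ of mean $1$, called \emph{clocks}. Define
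\[
  U_{c,p}=\{u:X_{c,u}\le p\},\qquad
  \mathcal P=\Big\{\frac{\eta}{gn}(1+\eta)^j:j=0,1,\dots\Big\}\cap(0,1+\eta].
\]
The indexed family $\mathcal U=(U_{c,p})_{c\in[g],\,p\in\mathcal P}$ is a \emph{clock family}. It does not depend on $G$, and for fixed $\eta$ it has $O(\log n)$ members.

Suppose we have a number $f_{c,p}$ for each member. Call these numbers \emph{accurate} if each is within a factor $1+\eta$ of $|G[U_{c,p}]|$. The \emph{selection rule} takes a pair $(\hat c,\hat p)$ that maximizes $f_{c,p}/p$. It returns
\[
  \widehat U=U_{\hat c,\hat p}\qquad\text{and}\qquad\widehat W=f_{\hat c,\hat p}/\hat p.
\]

\begin{lemma}[Selection]\label{lem:select}
Suppose the numbers $f_{c,p}$ are accurate. They may otherwise depend arbitrarily on the clocks. The following hold with absolute implied constants.
\begin{enumerate}[label=(\alph*)]
\item For $0<x\le1$, we have $\big|\Pr[\widehat W\le gm/x]-e^{-x}\big|=O(\eta)$.
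\item The clocks determine a vertex $u^*$, a number $\theta\ge0$, and an event $\mathcal E$ such that
\[
  \Pr[u^*=u]=d_u/m,\qquad\E\theta\le2\eta,\qquad\Pr[\mathcal E]\ge1-O(\eta).
\]
On $\mathcal E$ we have $u^*\in\widehat U$ and $d(\widehat U\setminus\{u^*\})\le\theta d_{u^*}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
  W_c=\max_u\frac{d_u}{X_{c,u}},\qquad R_c=\sup_{p>0}\frac{d(U_{c,p})}{p},\qquad W=\max_cW_c.
\]
Then $W_c\le R_c$. Let $(c^*,u^*)$ attain $W$, and let $X^*=X_{c^*,u^*}=d_{u^*}/W$. The variable $X_{c,u}/d_u$ is exponential with rate $d_u$. Hence $m/W_c$ is exponential with rate $1$, $m/W$ is exponential with rate $g$, and $\Pr[u^*=u]=d_u/m$.

We first show the maximal inequality
\begin{equation}\label{eq:max}
  \Pr[R_c\ge T]\le m/T\qquad(T>0).
\end{equation}
The variables $\xi_u=1-e^{-X_{c,u}}$ are uniform on $[0,1]$. As $t$ decreases from $1$ to $0$, the process $t^{-1}\sum_ud_u\1[\xi_u\le t]$ is a nonnegative martingale of mean $m$. Since $1-e^{-p}\le p$, its supremum is at least $R_c$. Doob's inequality gives~\eqref{eq:max}.

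Let $\mathcal E_1$ be the event $\eta/(gn)\le X^*\le1$. There are $gn$ clocks and $X^*\le m/W$, so $\mathcal E_1$ fails with probability at most $\eta+e^{-g}\le2\eta$. On $\mathcal E_1$, some $p\in\mathcal P$ lies in $[X^*,(1+\eta)X^*]$. By~\eqref{eq:sandwich} and accuracy, on $\mathcal E_1$ we have
\begin{equation}\label{eq:score}
  \widehat W\ge(1+\eta)^{-2}W,\qquad d(\widehat U)/\hat p\ge\beta W,\qquad\text{where }\beta=(1+\eta)^{-3}\ge\tfrac34.
\end{equation}
Also, $\widehat W\le(1+\eta)\max_cR_c$ always holds. Therefore
\[
  \Big(1-\frac{(1+\eta)x}{g}\Big)^g\le\Pr[\widehat W\le gm/x]\le e^{-x/(1+\eta)^2}+2\eta.
\]
This proves (a). For (b) we control the two possible sources of interference.

\medskip
\noindent\textbf{Other rows of clocks.}
Let $\mathcal E_2$ be the event that $R_c<\beta W$ for all $c\ne c^*$. Fix $c$, and condition on $T=\max_{c'\ne c}W_{c'}$, which is independent of row $c$. Put $y=m/T$. A violation at $c$ means, almost surely, that $W_c<T$ and $R_c\ge\beta T$. The event $W_c\ge T$ has probability $1-e^{-y}$ and implies $R_c\ge\beta T$. By~\eqref{eq:max}, a violation thus has conditional probability at most
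\[
  y/\beta-(1-e^{-y})\le(1/\beta-1)y+y^2/2.
\]
The variable $y$ is exponential with rate $g-1$. So $\mathcal E_2$ fails with probability at most
\[
  g\left(\frac{1/\beta-1}{g-1}+\frac1{(g-1)^2}\right)=O(\eta).
\]

\medskip
\noindent\textbf{Other vertices in the winning row.}
Define
\[
  \mathcal E_3=\Big\{\sup_{p>0}\frac{d(U_{c^*,p}\setminus\{u^*\})}p<\frac W4\Big\},
  \qquad
  \theta=\frac{d(U_{c^*,2X^*}\setminus\{u^*\})}{d_{u^*}}.
\]
Condition on $(c^*,u^*,W)$. By memorylessness, each remaining clock $X_{c^*,u}$ is $d_u/W$ plus an independent exponential variable of mean $1$. Removing these shifts only enlarges the sets $U_{c^*,p}$. So by~\eqref{eq:max}, $\mathcal E_3$ fails with conditional probability at most $4m/W$. Similarly, the conditional mean of $\theta$ is at most $2X^*m/d_{u^*}=2m/W$. Since $\E[m/W]=1/g\le\eta$, we get $\Pr[\mathcal E_3]\ge1-4\eta$ and $\E\theta\le2\eta$.

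\medskip
Let $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, and suppose it occurs. By~\eqref{eq:score} and $\mathcal E_2$, we have $\hat c=c^*$. By~\eqref{eq:score} and $\mathcal E_3$, we have $u^*\in\widehat U$ and $d_{u^*}/\hat p\ge W/2$. The last inequality says that $\hat p\le2X^*$. Hence $d(\widehat U\setminus\{u^*\})\le\theta d_{u^*}$.
\end{proof}

\subsection{Estimating the Number of Edges}

The next lemma contains Theorem~\ref{thm:upper}(d). The sampler needs it with a small failure probability.

\begin{lemma}[Estimation]\label{lem:count}
For $0<\delta\le1/3$, there is a non-adaptive algorithm that estimates $m$ within a factor $1+\eps$, with probability at least $1-\delta$, using
\[
  O\big(\log^kn\,(\log\log n)^{k-1}\log(1/\delta)\big)
\]
tests.
\end{lemma}

\begin{proof}
We use induction on $k$, for all fixed $\eps$ at once. The test $[n]^k$ detects $m=0$, so assume $m>0$. Assume also $\eps\le1/3$, and let $\eta$ be a sufficiently small constant multiple of $\eps$.

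One \emph{trial} draws a clock family $\mathcal U$ and estimates $|G[U]|$ for every $U\in\mathcal U$. If $k=1$, one test gives each value exactly. If $k\ge2$, we use the algorithm for dimension $k-1$ with accuracy $1+\eta$ and failure probability $\eta/|\mathcal U|$. In both cases the trial uses $O(\log^kn\,(\log\log n)^{k-1})$ tests, and its estimates are accurate with probability at least $1-\eta$. It returns $\widetilde m=\widehat W\ln2/g$.

Replacing inaccurate estimates by exact values changes the law of $\widetilde m$ by at most $\eta$ in total variation. So Lemma~\ref{lem:select}(a), with $x=(1+\eps)^{\pm1}\ln2$, gives
\begin{align*}
  \Pr[\widetilde m\le m/(1+\eps)]&\le2^{-(1+\eps)}+O(\eta),\\
  \Pr[\widetilde m>(1+\eps)m]&\le1-2^{-1/(1+\eps)}+O(\eta).
\end{align*}
By the choice of $\eta$, both bounds are constants smaller than $1/2$. By Hoeffding's inequality, the median of $O(\log(1/\delta))$ independent trials is as required.
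\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Draw independent clocks $X_{i,u}$ for $i\in[k]$ and $u\in[n]$. Let $\kappa=\alpha^{1/(2k)}$, and let $\mathcal P'$ consist of the numbers $n^{-2}\kappa^j$ for $0\le j\le\lceil3\log_\kappa n\rceil$. For every $p\in(\mathcal P')^k$, test $\prod_i\{u:X_{i,u}\le p_i\}$. Output the largest value of $1/\prod_ip_i$ among the positive tests, or $0$ if there are none. This uses $O((\log n/\log\alpha)^k)$ tests and is correct if $m=0$.

Let $m>0$. A test is positive with probability at most $m\prod_ip_i$. So the output exceeds $\alpha m$ with probability at most $|\mathcal P'|^k/\alpha=o(1)$.

For the other direction, let $\deg(\cdot)$ count the edges with a given prefix. Choose $e_1,\dots,e_k$ in order, with $e_i$ minimizing $X_{i,u}/\deg(e_1,\dots,e_{i-1},u)$ over $u$. Then $e$ is an edge. Given the earlier rows of clocks,
\[
  X_{i,e_i}\cdot\frac{\deg(e_1,\dots,e_{i-1})}{\deg(e_1,\dots,e_i)}
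\]
is exponential with mean $1$. The product of these variables is $m\prod_iX_{i,e_i}$, which therefore has mean $1$. With probability $1-o(1)$, it is at most $\sqrt\alpha$ and all clocks lie in $[n^{-2},n]$. Rounding each $X_{i,e_i}$ up to $\mathcal P'$ then gives a positive test with $\prod_ip_i\le\kappa^k\sqrt\alpha/m=\alpha/m$. So the output is at least $m/\alpha$.
\end{proof}

\subsection{Sampling an Edge}

We prove Theorem~\ref{thm:upper}(b). By independent repetition, it suffices to treat $\ell=1$. Let $\eta$ be a sufficiently small constant multiple of $\eps/k$. Draw independent clock families $\mathcal U_1,\dots,\mathcal U_k$.

\medskip
\noindent\textbf{The tests.}
\begin{enumerate}
\item For every $i\in[k]$ and every $(U_1,\dots,U_i)\in\mathcal U_1\times\cdots\times\mathcal U_i$, estimate $|G[U_1,\dots,U_i]|$. For $i<k$, use an independent run of Lemma~\ref{lem:count} with accuracy $1+\eta$ and failure probability $\eta/|\mathcal U_i|$. For $i=k$, use one test.
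\item For every $(U_1,\dots,U_k)$, every $i\in[k]$, and every bit position $b$, test $U_1\times\cdots\times U_k$ with $U_i$ restricted to the vertices whose $b$th bit is $1$.
\end{enumerate}
There are $O(\log^kn\,(\log\log n)^{k-1})$ tests of the first kind and $O(\log^{k+1}n)$ of the second. None depends on an answer.

\medskip
\noindent\textbf{The decoder.}
For $i=1,\dots,k$, apply the selection rule to the estimates of $|G[\widehat U_1,\dots,\widehat U_{i-1},U]|$ for $U\in\mathcal U_i$, and call the result $\widehat U_i$. Let
\[
  C=G\cap(\widehat U_1\times\cdots\times\widehat U_k).
\]
If $C$ consists of one edge, the tests of the second kind spell out that edge. The decoder outputs the tuple that they spell.

\medskip
\noindent\textbf{The distribution of the output.}
We show by induction on $k$ that, for nonempty $G$, the law of $C$ is within $c_0k\eta$ of the law of $\{e\}$, where $e$ is uniform in $G$ and $c_0$ is an absolute constant. The case $k=0$ is trivial.

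Condition on $\mathcal U_1$ and on the estimates with $i=1$. Except with probability $O(\eta)$, these estimates are accurate and the event $\mathcal E$ of Lemma~\ref{lem:select} occurs. Assume this. Then $G'=G[\widehat U_1]$ is nonempty, and the remaining steps run the same algorithm on $G'$ with independent randomness. They produce the set $C'=G'\cap(\widehat U_2\times\cdots\times\widehat U_k)$, and
\[
  C=\{(u,z)\in G:u\in\widehat U_1,\ z\in C'\}.
\]
At a cost of $c_0(k-1)\eta$ in total variation, we may take $C'=\{z\}$ with $z$ uniform in $G'$.

Let $\Gamma=G[\{u^*\}]\setminus G[\widehat U_1\setminus\{u^*\}]$. Lemma~\ref{lem:select}(b) gives
\[
  |\Gamma|\ge(1-\theta)d_{u^*},\qquad d_{u^*}\le|G'|\le(1+\theta)d_{u^*}.
\]
If $z\in\Gamma$, then $C=\{(u^*,z)\}$. Each such $z$ has probability $1/|G'|\le1/d_{u^*}$. Thus the law of $C$ and the law of a uniform edge with first coordinate $u^*$ have common mass at least $|\Gamma|/|G'|\ge1-2\theta$.

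Finally, average over the conditioning. Since $\Pr[u^*=u]=d_u/m$, a uniform edge with first coordinate $u^*$ is uniform in $G$. The total error is at most
\[
  c_0(k-1)\eta+2\,\E\theta+O(\eta)\le c_0k\eta
\]
for a suitable $c_0$. This completes the induction and the proof of Theorem~\ref{thm:upper}.\qed

\subsection{General Graphs and Hypergraphs}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
A set $G\subseteq[n]^k$ is a $k$-partite hypergraph on $kn$ vertices. On it, a colourful independence query is the OR of $k!$ product tests. So the lower bounds follow from Theorem~\ref{thm:main}.

For the upper bounds, let $\mathcal H$ be the edge set of a $k$-uniform hypergraph on $[n]$. Choose independent uniform colourings $\chi_1,\dots,\chi_\rho:[n]\to[k]$. Let $G\subseteq([\rho]\times[n])^k$ consist of the tuples $((r,v_1),\dots,(r,v_k))$ such that $\{v_1,\dots,v_k\}\in\mathcal H$ and $\chi_r(v_i)=i$ for all $i$. A product test on $G$ is the OR of $\rho$ colourful independence queries.

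Each $e\in\mathcal H$ has a binomial number $w_e$ of copies in $G$, with mean $w=\rho\,k!/k^k$. Since $\E|w_e-w|\le\sqrt w$, with probability at least $1-w^{-1/4}$ we have
\[
  \sum_{e\in\mathcal H}|w_e/w-1|\le w^{-1/4}|\mathcal H|.
\]
In that case $|G|/w=(1\pm w^{-1/4})|\mathcal H|$, and a uniform element of $G$ gives an edge of $\mathcal H$ within $O(w^{-1/4})$ of uniform. Take $\rho$ to be a large constant. Apply to $G$ the finding algorithm, which succeeds with probability $0.85$, the sampler with error $\eps/2$, and Lemma~\ref{lem:count} with accuracy $1+\eps/2$ and $\delta=0.1$.
\end{proof}

\section{Conclusion}

With non-adaptive colourful independence queries, finding an edge of a $k$-uniform hypergraph costs $\Theta(\log^{k+1}n/(\log\log n)^{k-1})$ queries, and sampling one costs $\Theta(\log^{k+1}n)$.

In group testing, every test is informative at only a few scales. In higher dimension this has to be enforced by the instance, and how well it can be enforced depends on the task. If only most edges must be hidden, a test can be confined to $O(1)$ scale vectors. If every edge must be hidden, it can be confined to $O((\log\log n)^{k-1})$ of them, and the finding algorithm shows that this loss is unavoidable.

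\paragraph{Open problem.}
For estimation within a constant factor, our bounds differ by a factor $(\log\log n)^{k-1}$. Determine the exact order, already for $k=2$. It also remains to find the optimal dependence on $\eps$, and the complexity of finding $\ell$ arbitrary distinct edges when $k\ge2$.

\end{document}
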